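# A short proof that deterministic gridworlds have small programmatic policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gridworld is a square divided into $k$ convex regions, each with its own allowed directions of motion. Shabadi proved that whenever the target can be reached, it can be reached by a program storing $O(k^4)$ segments, however long the path may be. We give a short, self-contained proof for the same language of programs. We push a shortest path as far to the left as possible and show that it then changes its way of steering only $O(k)$ times. The resulting program has a single loop and stores $O(k^3)$ segments. Its size in bits depends only logarithmically on the integers that describe the regions.

**Key Words and Phrases:** Programmatic policies, Gridworld, Reachability, Extremal paths

## 1 INTRODUCTION

Programmatic reinforcement learning represents policies as programs, in the hope that these will be short enough to read and verify. Shabadi [4] studied when short programs exist in two dimensional gridworlds. There, a path may have to spiral many times before it reaches the target, so a list of its moves can be much longer than a description of the environment. Shabadi showed that $O(k^4)$ stored segments nevertheless suffice for $k$ regions. Shabadi, Fijalkow and Matricon [5] state this bound for policies that use the fewest moves. Both proofs grow a tree of winning segments backwards from the target and compress one of its branches. This requires a case analysis of returns to an edge, a study of inner and outer loops, and a description of the branch between first visits to edges.

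We instead *choose* a path that is easy to describe. Apart from $O(k)$ moves, it consists of $O(k)$ stretches, each of which always steers fully left or always steers fully right. Such a stretch has a short program whatever sequence of regions it crosses, so we need neither the tree nor a decomposition into loops.

Several ingredients come from earlier work. The model, the language, and the idea of merging many destinations into one target with a preferred end are from [4, 5]. Extreme trajectories and trajectories without self-crossings are central to the reachability algorithm of Asarin, Schneider and Yovine [1]. Our use of the Jordan curve theorem is the classical Poincaré–Bendixson argument, applied to polygonal systems by Maler and Pnueli [2]. The left-then-right form of our paths is analogous to bang-bang control, and the estimate on their coordinates is standard in linear programming [3, Chapter 10].

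## 2 REACHABILITY IN A POLYGONAL GRIDWORLD

We use the continuous model in which the theorem of [4] is proved. Each region allows some of the directions `LEFT`, `RIGHT`, `UP` and `DOWN`. A *move* is a straight displacement within one region, by a nonnegative combination of the directions allowed there. The agent must travel from an entry point to a target region, and a *shortest* path is one that does so in the fewest moves.

A program is a sequence of `UNTIL` blocks. Within a block, each edge of a region has a list of target segments, each with a preferred endpoint. The agent selects the last target in the list that it can reach, and moves as close as possible to the preferred endpoint. Appendix A gives the formal definitions.

## 3 CONTRIBUTIONS

**The size of programmatic policies.** Suppose that, after rescaling, the coordinates of the corners of the regions are fractions with numerators and denominators in $[-D,D]$, where $D\ge 2$. Nothing is assumed about the coordinates of the entry point.

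**Theorem 3.1.** *In a gridworld with $k$ regions whose target is reachable, some shortest path is followed by a program with one block, $O(k^3)$ segments and $O(k^3m\log D)$ bits, where $m$ is the number of moves. If this path changes direction $p$ times, then $m\le k(p+1)$, so the program has $O(k^4(p+1)\log D)$ bits.*

The bound in [4] is $O(k^4pD\log D)$. There, $p$ counts changes of direction in the statement and segments of the path in the proof. Theorem 3.1 implies the bound under either reading. It also gives the bound on the number of segments in [4, 5] and the optimality in [5].

**Structure of the proof.** The proof, in Appendix B, has three steps. A perturbation divides the leftmost shortest path into $O(k)$ phases. We then list the targets of the phases in chronological order, and use planarity to check that a later phase never diverts the agent too early. Finally, Cramer's rule bounds the stored numbers. Remark 1 counts the same program more carefully and obtains $O(k^2)$ segments.

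**Future work.** Our construction starts from the sequence of regions of a shortest path, and we do not study the cost of finding that sequence. We also leave open whether $O(k)$ segments always suffice.

## REFERENCES

[1] Eugene Asarin, Gerardo Schneider, and Sergio Yovine. 2007. Algorithmic analysis of polygonal hybrid systems, part I: Reachability. *Theoretical Computer Science* 379, 231–265.

[2] Oded Maler and Amir Pnueli. 1993. Reachability analysis of planar multi-linear systems. In *Computer Aided Verification (LNCS 697)*. Springer, 194–209.

[3] Alexander Schrijver. 1986. *Theory of Linear and Integer Programming*. Wiley.

[4] Guruprerana Shabadi. Towards programmatic reinforcement learning: the case of deterministic gridworlds.

[5] Guruprerana Shabadi, Nathanaël Fijalkow, and Théo Matricon. 2024. Programmatic Reinforcement Learning: Navigating Gridworlds. arXiv:2402.11650.

## A GRIDWORLDS AND PROGRAMS

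*Definition A.1 (Gridworld).* A gridworld is a square tiled by $k$ closed convex polygons, the *regions*, together with an entry point $s_0$ and a target region $T$. Each region $R$ has a convex cone $C(R)$ generated by a subset of $\{(\pm1,0),(0,\pm1)\}$. A *move in $R$* goes from $x\in R$ to $y\in R$, where $y-x\in C(R)$. A *path* is a finite sequence of consecutive moves.

The corners of the regions are the *vertices*. They divide the boundary of each region into its *edges*. As in [4, 5], an edge comes with its region, so a segment shared by two regions gives two *twin* edges. By convexity, two distinct regions that meet share exactly one vertex or one such segment.

Suppose the tiling has $V$ vertices and $E$ edges, counting twins once. All vertices except the corners of the square have degree at least three, so $2E\ge 3V-4$. Euler's formula gives $E\le V+k-1$. Hence $V\le 2k+2$ and $E\le 3k+1$.

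*Definition A.2 (One-block program).* We use the programs of [4, Grammar 1] that consist of one `UNTIL` block. Such a block has a goal edge and, for each edge, a list of *targets*. A target is a segment, possibly a single point, with a preferred endpoint.

An agent on an edge $e$ of $R$ selects the last target in the list of $e$ that it can reach by a move in $R$. It moves to the reachable point of that target closest to the preferred endpoint, and continues from the twin of the edge on which it lands. It stops when it lands on the goal edge.

At a vertex or at the entry point, several edges could apply, and [4] leaves the choice open. We let the program fix one edge for each of these $O(k)$ points, and we include this table in its size.

Since programs act on edges, we assume as in [4] that $s_0$ lies on an edge. Remark 2 covers the other case.

## B POLICIES FROM LEFTMOST PATHS

### B.1 Shortest paths

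We may assume $s_0\notin T$. Let $s_0\to\dots\to s_m$ be a shortest path to $T$. *Move $i$* goes from $s_i$ to $s_{i+1}$ in a region $R_i\ne T$, and we put $R_m=T$. By minimality there is no *shortcut*, meaning a path from some $s_i$ to a later $s_j$ with fewer than $j-i$ moves.

**Lemma B.1.** *Consecutive regions $R_i$ are distinct, and the path is a simple curve. If it changes direction $p$ times, then $m\le k(p+1)$.*

*Proof.* Two consecutive moves in one region combine into one move, since its cone is convex. If moves $i$ and $j\ge i+2$ meet at $w$, then $s_i\to w\to s_{j+1}$ is a shortcut. If moves $i$ and $i+1$ overlap, then $s_i\to s_{i+2}$ is part of one of them, and is again a shortcut. Finally, if moves $i<j$ use the same region and the direction is constant from $s_i$ to $s_{j+1}$, then $s_i\to s_{j+1}$ is a single move. So each of the $p+1$ straight pieces has at most $k$ moves. □

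### B.2 Pushing the path to the left

For an edge $e$ of $R$, let $\mathrm{Out}(e)$ be the closed arc formed by the other edges of $R$. An observer on $e$ facing into $R$ sees both $e$ and $\mathrm{Out}(e)$ as running from the right endpoint of $e$ to its left endpoint. This defines *left* and *right* on both. The order on an edge of $\mathrm{Out}(e)$ agrees with the order on its twin, because an observer leaving $R$ faces into the next region.

Keep the regions $R_0,\dots,R_m$ fixed. Put $G_0=\{s_0\}$ and $G_i=R_{i-1}\cap R_i$ for $1\le i\le m$, and define the compact convex polytopes
$$P_q=\{(x_q,\dots,x_m)\in G_q\times\dots\times G_m \;:\; x_{i+1}-x_i\in C(R_i)\text{ for }q\le i<m\}.$$
Every element of $P_0$ is a shortest path. **From now on, $(s_0,\dots,s_m)$ is the element of $P_0$ with $s_1$ as far left as possible, then $s_2$ as far left as possible, and so on.** Write $d_i=s_{i+1}-s_i$, and let $e_i$ be an edge of $R_i$ containing $s_i$.

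*Definition B.2 (Extreme moves).* Move $i$ is *regular* if neither of its ends is a vertex. It is *leftmost* if it is regular and $s_{i+1}$ is the leftmost point of $\mathrm{Out}(e_i)$ reachable from $s_i$ by a move in $R_i$. *Rightmost* moves are defined symmetrically.

Let $u_i$ be a nonzero vector pointing left along $e_i$. A regular move either runs along the boundary of $R_i$, and then $u_i$ and $u_{i+1}$ are both parallel to $d_i$, or it crosses the interior, and then both point strictly to the left of $d_i$. Moreover,
$$\text{if move $i$ is regular and not leftmost, then } d_i+\varepsilon u_{i+1}\in C(R_i)\text{ for all small }\varepsilon>0. \tag{1}$$
Indeed, in the first case this vector is a positive multiple of $d_i$. In the second, the cone contains $d_i$ and a vector strictly to its left, hence all directions between them. The mirror statement holds with "rightmost" and $-\varepsilon u_{i+1}$.

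**Lemma B.3.** *If $i<j$ and moves $i,\dots,j$ are all regular, then move $i$ is leftmost or move $j$ is rightmost.*

*Proof.* Suppose neither holds. By the two cases above, we can rescale $u_{i+2},\dots,u_{j+1}$ in turn by positive factors so that
$$u_{t+1}-u_t=c_td_t\qquad(i<t\le j)$$
for some reals $c_t$. Replace $s_t$ by $s_t+\varepsilon u_t$ for $i<t\le j$. For small $\varepsilon>0$ this point stays in $G_t$, since $s_t$ is not a vertex. The displacements of moves $i,\dots,j$ become
$$d_i+\varepsilon u_{i+1},\qquad (1+\varepsilon c_t)\,d_t\quad(i<t<j),\qquad (1+\varepsilon c_j)\,d_j-\varepsilon u_{j+1}.$$
For small $\varepsilon$ they all lie in their cones, the first by (1) and the last by its mirror statement. We have moved $s_{i+1}$ to the left without changing earlier points, contrary to the choice of the path. □

**Corollary B.4.** *The path splits into $O(k)$ consecutive **phases**. Each is a single move, a sequence of leftmost moves (a left phase), or a sequence of rightmost moves (a right phase).*

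*Proof.* Each vertex is visited at most once, so at most $2V$ moves are not regular. Make each of them a single-move phase. Split each of the remaining $O(k)$ runs of regular moves into its longest prefix of leftmost moves, the next move, and the rest, omitting empty parts. By Lemma B.3, the rest consists of rightmost moves. □

### B.3 The program

Take $e_m$ as the goal edge. Whenever $s_i$ is a vertex or $i=0$, assign the edge $e_i$ to the point $s_i$.

Go through the phases in chronological order. For each edge $e$, consider the moves $j$ of the current phase with $e_j=e$. If there are any, append targets to the list of $e$ as follows.

* **Single move $j$.** Append the point $s_{j+1}$.
* **Left phase.** Let $A$ be the smallest subarc of $\mathrm{Out}(e)$ containing the points $s_{j+1}$. Cut $A$ at the vertices, and append its pieces from right to left, each preferring its left endpoint. Together these targets mean "go to the leftmost reachable point of $A$".
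* **Right phase.** Do the same with left and right exchanged.

We make one exception, to avoid storing numbers that depend on $s_0$: if the very first phase is a left phase, it uses $A=\mathrm{Out}(e)$.

There are $O(k)$ phases, $O(k)$ edges and $O(k)$ pieces in an arc, so the program has $O(k^3)$ segments. Its correctness rests on the following planarity lemma.

**Lemma B.5.** *Suppose $j,j'>i$ and $e_i=e_j=e_{j'}=e$. If $s_j$ and $s_{j'}$ are not vertices and $s_i$ lies between them, then $C(R_i)$ is a line that is not parallel to $e$.*

*Proof.* Let $R=R_i$, and let $R'=R_{j-1}$ be the region across $e$. By Lemma B.1, $j,j'\ge i+2$. Neither $C(R)$ nor $C(R')$ contains a nonzero vector parallel to $e$, since such a vector would give a shortcut from $s_i$ to $s_j$ or $s_{j'}$. In particular, $d_i$ points strictly into $R$ across $e$.

Suppose $C(R)$ also contains a vector pointing outward across $e$. Any inward and any outward vector of $C(R)$ have a positive combination parallel to $e$, which must be zero. So $C(R)$ is a line, as claimed.

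Otherwise, no move in $R$ ends in the interior of $e$. After $s_i$, the path therefore meets the interior of $e$ only by crossing from $R'$ into $R$. Such crossings occur on both sides of $s_i$, so two successive ones, $s_a$ and $s_b$ with $i<a<b$, lie on opposite sides of $s_i$. The path from $s_a$ to $s_b$ and the segment $[s_a,s_b]$ form a simple closed polygon $\Gamma$.

By the Jordan curve theorem, the $R$ side and the $R'$ side of the open segment $(s_a,s_b)$ lie in different components of the complement of $\Gamma$. As $\Gamma$ leaves $s_a$ into $R$, the second component also contains all interior points of $R'$ near $s_a$.

Let $c$ be the last index with $i\le c<a$ and $s_c\in(s_a,s_b)$. The part of the path strictly between $s_c$ and $s_a$ avoids $\Gamma$, by the choice of $c$ and because the path is simple. But it leaves $s_c$ into $R$ and arrives at $s_a$ through $R'$, so it joins the two components. This is a contradiction. □

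**Lemma B.6.** *The program follows the path $s_0\to\dots\to s_m$.*

*Proof.* Suppose the agent is at $s_i$ on the edge $e=e_i$ of $R=R_i$, with $i<m$. The targets of the phase containing move $i$ would send it to $s_{i+1}$, and they take priority over those of earlier phases. It thus suffices to show that if a point $z$ of a later phase's target in this list is reachable, then $z=s_{i+1}$.

The target of a later single move is not reachable, as that would be a shortcut. So $z$ lies on an arc with right end $s_{j+1}$ and left end $s_{j'+1}$, where $j,j'>i$ are regular moves starting on $e$, possibly equal.

If $s_i$ lies between $s_j$ and $s_{j'}$, then Lemma B.5 confines the agent to a line crossing the interior of $e$. This line meets the boundary of $R$ only at $s_i$ and $s_{i+1}$, so $z=s_{i+1}$.

Otherwise, by symmetry, assume that $s_j$ and $s_{j'}$ are both to the left of $s_i$. Then $s_j,s_i,s_{j+1},z$ occur in this cyclic order on the boundary of $R$, with $z=s_{j+1}$ allowed. Since $R$ is convex, the chords $[s_i,z]$ and $[s_j,s_{j+1}]$ meet at some point $w$. Hence
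$$s_{j+1}-s_i=(w-s_i)+(s_{j+1}-w)\in C(R),$$
which is a shortcut, so this case does not occur.

The agent therefore moves to $s_{i+1}$, and its next edge is $e_{i+1}$ by construction. It stops at $s_m$, the first of these points to lie in $T$. □

### B.4 Size of the stored numbers

**Lemma B.7.** *The endpoints of every target can be written with $O(m\log D)$ bits.*

*Proof.* Let $q$ be the least index such that $s_q$ is a vertex or is reached by a move that is not leftmost. Because of the exception for the first phase, every endpoint of a target is a vertex or one of $s_q,\dots,s_m$. If there is no such $q$, all endpoints are vertices and we are done.

We claim that $(s_q,\dots,s_m)$ is an extreme point of $P_q$. The possible values of $x_q$ in $P_q$ form a segment $W\subseteq G_q$, and $s_q$ is an endpoint of $W$. This is clear if $s_q$ is a vertex. Otherwise, move $q-1$ is regular and not leftmost. By (1), $s_{q-1}$ then reaches the points of $G_q$ just to the left of $s_q$, and by the choice of the path none of these is in $W$.

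The tuples with $x_q=s_q$ thus form a face of $P_q$. Each subsequent choice of $s_{q+1},\dots,s_m$ maximizes a linear function over the current face, and so selects a face again. The last face is the single point $(s_q,\dots,s_m)$, which proves the claim.

The polytope $P_q$ is defined by linear inequalities in at most two variables each, whose coefficients and constant terms are integers of absolute value $D^{O(1)}$. This includes the case $q=0$, where $s_0$ is a vertex. An extreme point solves a nonsingular system of at most $2m+2$ of the corresponding equations. By Cramer's rule, its coordinates are ratios of integer determinants. Each determinant is bounded in absolute value by the product of the lengths of its rows, which is $D^{O(m)}$. □

*Proof of Theorem 3.1.* By Lemma B.6, the program follows a shortest path. It has $O(k^3)$ segments, each taking $O(m\log D)$ bits by Lemma B.7. The names of the edges and the table of Definition A.2 take $O(k\log D)$ more bits. Lemma B.1 gives $m\le k(p+1)$. □

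*Remark 1.* The same program has only $O(k^2)$ segments, and hence $O(k^2m\log D)$ bits. The first phase contributes $O(k^2)$ segments, so consider any later left phase (right phases are symmetric). The direction of a leftmost move in $R$ cannot be turned slightly left within $C(R)$. A convex cone has at most two such directions, and if it has two they are opposite. Each arc $A$ is therefore the projection, in one of these directions, of a segment interior to its edge $e$. Projecting back shows that each vertex on the boundary of $R$ lies on at most two of the arcs built for $R$ in this phase. So the phase contributes $O(k)$ pieces in total.

*Remark 2.* If $s_0$ is interior to a region, no list applies there and one initial instruction is needed. Take as its target the segment of possible values of $x_1$ in $P_1$. The endpoints of this segment come from extreme points of $P_1$, so they take $O(m\log D)$ bits as in Lemma B.7. The agent lands on an edge at distance $m-1$ from $T$, and the construction above applies from there.
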